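# LOWER BOUNDS ON THE SUPPORT IDENTIFICATION TIME OF VISCOSITY SPLITTING ALGORITHMS IN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the inertial viscosity Tseng iterations of Luo take to find the support of a lasso solution when the data carry Gaussian noise. Suppose that the columns of the sensing matrix have equal length, are pairwise non-parallel and are linearly dependent. Then the expected time is infinite for all admissible parameters and every data-independent contraction that is differentiable at the origin. The proof uses the Hessian of the volume of a polytope. If the matrix is also generic and the viscosity weights are $1/(n+1)$, the tail of the identification time has exact order $1/n$, whereas Tseng's original method has an exponential tail. Neither the linear dependence nor the differentiability can be dropped.

**Keywords.** Tseng's splitting algorithm; Viscosity approximation; Compressed sensing; Support identification; Rigidity of polytopes.

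## 1. Introduction

Let $\Phi$ be a nonzero real $M\times N$ matrix with columns $\varphi_1,\dots,\varphi_N$, and let $\tau>0$. We are concerned with the basis pursuit denoising, or lasso, problem

$$\min_{x\in\mathbb R^N}\ \tfrac12\|\Phi x-b\|^2+\tau\|x\|_1,\qquad b=\Phi\bar x+\xi, \tag{1.1}$$

where $\bar x$ is a fixed signal and $\xi$ is Gaussian white noise of positive variance. Put $G=\Phi^T\Phi$. Then (1.1) is the inclusion $0\in(A+B)x$ with $Ax=Gx-\Phi^Tb$ and $B=\tau\partial\|\cdot\|_1$. We write $\Omega(b)$ for its solution set.

In [15], Tseng introduced the forward-backward-forward method for monotone inclusions. In [3], Gibali and Thong gave strongly convergent versions with a self-adaptive step size. In [9], Luo combined inertia with the viscosity term $\alpha_nf(x_n)$ of Moudafi [10]. Luo proved strong convergence for every contraction $f$ when $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and proposed the method for (1.1).

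A basic task in (1.1) is to find the support of the solution. In [4], Hale, Yin and Zhang proved finite identification properties of the forward-backward method. Upper bounds on the identification time, in terms of a margin of the given instance, were obtained by Liang, Fadili and Peyré [8], by Nutini, Schmidt and Hare [11], and by Sun et al. [12]. Recently, Díaz et al. [1] treated primal-dual methods without strict complementarity. It is also classical that a ridge term can change the support of a lasso solution [17]. A general contraction, however, is much more flexible than a ridge term and may be designed for the matrix $\Phi$. We know of no earlier lower bound that covers such choices.

In this paper, we show that this flexibility does not help smooth contractions. Let $y_n$ be the thresholded iterate of Luo's method, let $p$ be its limit, and let $T$ be the last index at which their supports differ. Suppose that the columns of $\Phi$ have equal length and are pairwise non-parallel, and that $\ker\Phi\ne\{0\}$, as is always the case when $M<N$. For all admissible parameters and every contraction that is independent of $b$ and differentiable at $0$, we prove that

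$$\sum_{k\le n}\mathbb P(\operatorname{supp}y_k\ne\operatorname{supp}p)\ \ge\ c\sum_{k\le n}\alpha_k-C \tag{1.2}$$

with constants $c,C>0$. Thus the condition $\sum\alpha_n=\infty$, on which strong convergence rests, forces $\mathbb ET=\infty$. No regularity of $\{\alpha_n\}$ is needed.

For generic matrices and power weights, we prove a matching upper bound. For generic matrices, the weights used in [9] for (1.1) and a small initial step, we also characterize the contractions with $\mathbb ET<\infty$. Such contractions always exist, so the differentiability assumption in (1.2) is essential.

Section 2 collects the tools. Section 3 contains the lower and upper bounds, Section 4 gives three examples, and Section 5 concludes.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $b$ or on the iteration index. We put $L=\|G\|$ and $R=1+\|b\|$. For a sign vector $s\in\{0,\pm1\}^N$, we write $S=\operatorname{supp}s$.

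**Definition 2.1.**

(1) A sign vector $s$ is *regular* if the $\varphi_i$, $i\in S$, are linearly independent and some $u\in\mathbb R^M$ satisfies
$$\langle\varphi_i,u\rangle=s_i\quad(i\in S),\qquad|\langle\varphi_i,u\rangle|<1\quad(i\notin S). \tag{2.1}$$

(2) $\Phi$ is *irredundant* if the vectors $\pm\varphi_i$ are $2N$ distinct vertices of their convex hull.

(3) $\Phi$ is *generic* if, whenever $\|\Phi^Tu\|_\infty\le1$, the columns with $|\langle\varphi_i,u\rangle|=1$ are linearly independent.

The use of the polytope $\operatorname{conv}\{\pm\varphi_i\}$ in sparse recovery goes back to Donoho [2], and (3) is a standard condition for uniqueness, see [13]. Pairwise non-parallel columns of equal length give an irredundant matrix, because distinct points of a sphere are vertices of their convex hull. Injective matrices are generic. For $M\ge2$, independent columns distributed uniformly on the unit sphere almost surely give a matrix with both properties.

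For a regular $s$ and $j\in S$, define
$$\ell_{s,j}(v)=s_j\,(G_{SS}^{-1}v_S)_j,\qquad g_{s,j}(b)=\ell_{s,j}(\Phi^Tb-\tau s).$$
The function $g_{s,j}$ is affine and nonconstant. Suppose that $v=Gy-\Phi^Tb+\tau\zeta$, where $\operatorname{supp}y\subset S$ and $\zeta_i=s_i$ for $i\in S\setminus\{j\}$. Applying $\ell_{s,j}$ gives

$$g_{s,j}(b)+\ell_{s,j}(v)=s_jy_j-\tau\,(G_{SS}^{-1})_{jj}\,(1-s_j\zeta_j). \tag{2.2}$$

**Lemma 2.1.** [5] *For every matrix $E$ there is a constant $C$ such that $\operatorname{dist}(x,\{x':Ex'\le h\})\le C\|(Ex-h)_+\|$ for all $x$ and all $h$ for which this set is nonempty.*

**Lemma 2.2.** [7] *A $\rho$-Lipschitz map from a subset of $\mathbb R^N$ into $\mathbb R^N$ has a $\rho$-Lipschitz extension to $\mathbb R^N$.*

**Lemma 2.3.** [6] *Let $a_1,\dots,a_m$ be the vertices of a convex polytope in $\mathbb R^d$, $d\ge2$, with $0$ in its interior. The function*
$$V(h)=\operatorname{vol}\{u\in\mathbb R^d:\langle a_i,u\rangle\le h_i\text{ for all }i\}$$
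*is twice continuously differentiable near $\mathbf 1=(1,\dots,1)$. Its Hessian $\mathcal H$ at $\mathbf 1$ has exactly one positive eigenvalue, counted with multiplicity, and a kernel of dimension $d$. For $i\ne j$, one has $\mathcal H_{ij}=0$ unless $[a_i,a_j]$ is an edge.*

The next two lemmas are variants of standard facts about the lasso, see [13, 14]. We prove them because the constants must be uniform in $b$.

**Lemma 2.4.**

(1) *The residual $r(b)=b-\Phi p$ is the same for all $p\in\Omega(b)$, and it is $1$-Lipschitz in $b$.*

(2) *If $p\in\Omega(b)$ and $p'\in\Omega(b')$, then $\operatorname{dist}(p',\Omega(b))\le C\|\Phi(p-p')\|\le C\|b-b'\|$. In particular, $\|p\|\le CR$.*

(3) *There is $\varepsilon_0>0$, independent of $b$, with the following property. If $v\in(A+B)y$ and $\|v\|\le\varepsilon_0$, then $y\in\Omega(b')$ for some $b'$ with $\|b'-b\|\le C\|v\|$.*

*Proof.* Let $r=b-\Phi p$, so that $\Phi^Tr\in\tau\partial\|p\|_1$. If $\|\Phi^Tr'\|_\infty\le\tau$, then
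$$\langle b-r,r'-r\rangle=\langle p,\Phi^Tr'\rangle-\tau\|p\|_1\le0.$$
Hence $r$ is the projection of $b$ onto $\{r':\|\Phi^Tr'\|_\infty\le\tau\}$. Both $r(b)$ and $m(b)=b-r(b)$ are therefore $1$-Lipschitz.

The formula $|m|_\Phi=\min\{\|x\|_1:\Phi x=m\}$ defines a norm on the range of $\Phi$, and
$$\Omega(b)=\{x:\Phi x=m(b),\ \|x\|_1\le|m(b)|_\Phi\}.$$
This is a system of linear inequalities with a fixed matrix. Lemma 2.1 and $\Omega(0)=\{0\}$ give (2).

For (3), write $v=Gy-\Phi^Tb+\tau\zeta$ with $\zeta\in\mathcal F:=\partial\|y\|_1$. Let $Y$ be the range of $\Phi^T$. Then $\operatorname{dist}(\zeta,Y)\le\|v\|/\tau$. The set $\mathcal F$ is one of the finitely many faces of $[-1,1]^N$, so it meets $Y$ if $\varepsilon_0$ is small. Lemma 2.1 gives $\zeta'\in\mathcal F\cap Y$ with $\|\zeta'-\zeta\|\le C\|v\|$. The vector $Gy-\Phi^Tb+\tau\zeta'$ lies in $Y$ and has norm at most $C\|v\|$. Write it as $\Phi^T(b'-b)$ with $\|b'-b\|\le C\|v\|$. Then $y\in\Omega(b')$. □

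Let $Z$ be the union of the finitely many hyperplanes $\{g_{s,j}=0\}$, and put $\Delta(b)=\min\{1,\operatorname{dist}(b,Z)\}$.

**Lemma 2.5.** *Let $\Phi$ be generic.*

(1) *Each $\Omega(b)$ is a single point $p(b)$. Outside $Z$, the sign vector of $p(b)$ is regular and locally constant.*

(2) *There is $\varepsilon_1\in(0,1)$ such that $s$ is regular whenever some $u$ with $\|\Phi^Tu\|_\infty\le1$ satisfies $s_i\langle\varphi_i,u\rangle\ge1-\varepsilon_1$ for all $i\in S$.*

(3) *For each $a\ge0$ there is $C$ such that $\mathbb P(\Delta(b)\le R^a\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$.*

*Proof.* (1) Put $u=r(b)/\tau$. Let $s_i=\langle\varphi_i,u\rangle$ when this number is $\pm1$, and $s_i=0$ otherwise. Then $s$ is regular, and every solution is supported in $S$. Hence the solution is unique, and $s_jp_j=g_{s,j}(b)$ for $j\in S$. If $b\notin Z$, then $\operatorname{sign}p(b)=s$. This persists near $b$ because $p$ and $r$ are continuous.

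(2) For $s\ne0$, the maximum of $\min_{i\in S}s_i\langle\varphi_i,u\rangle$ subject to $\|\Phi^Tu\|_\infty\le1$ is attained. Suppose that it equals $1$. The columns active at a maximizer are independent, so a small change of $u$ gives (2.1), and $s$ is regular. The maximum is thus less than $1$ for each of the finitely many nonregular $s$.

(3) The part of the event with $i\le R<i+1$ has Lebesgue measure at most $C(i+1)^{M+a}\varepsilon$. The density of $b$ there is at most $Ce^{-ci^2}$. Sum over $i\ge1$. □

## 3. Main results

We work under the hypotheses of [9]. The weights, the contraction and the starting points may depend on $\Phi$, $\tau$ and $\bar x$, but not on the noise.

**Assumption 3.1.** The sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ and $\{\delta_n\}\subset[0,\infty)$ satisfy
$$\alpha_n+\beta_n+\gamma_n=1,\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\delta_n=o(\alpha_n),\quad\liminf\gamma_n>0.$$

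**Assumption 3.2.** The map $f:\mathbb R^N\to\mathbb R^N$ is $\rho$-Lipschitz with $\rho<1$. We write $F=I-f$.

---

**Algorithm 1** (Luo [9])

**Initialization:** Fix $\theta,\mu,l\in(0,1)$, $\bar\lambda>0$ and $x_0,x_1\in\mathbb R^N$.

**Step 1.** Choose $\theta_n\in[0,\theta]$, measurably in $b$, with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$.

**Step 2.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n)$.

**Step 3.** Set $z_n=y_n-\lambda_n(Ay_n-Aw_n)$ and $x_{n+1}=\alpha_nf(x_n)+\beta_nw_n+\gamma_nz_n$.

The step sizes follow one of two rules.

(a) $\lambda_1=\bar\lambda$ and $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$, with $\lambda_{n+1}=\lambda_n$ if $Aw_n=Ay_n$.

(b) $\lambda_n$ is the largest of $\bar\lambda,\bar\lambda l,\bar\lambda l^2,\dots$ for which $\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

---

**Remark 3.1.** Rules (a) and (b) give Algorithms 2 and 3 of [9]. We study the infinite sequence, so the exact stopping test $w_n=y_n$ is omitted. The case $f=0$, $\theta_n=0$ is the method of [3] recalled in [9]. If $\bar\lambda L\le\mu$, both rules give $\lambda_n\equiv\bar\lambda$.

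By [9], the iterates converge to the point $p$ with $p=P_{\Omega(b)}f(p)$. We put
$$E_n=\{\operatorname{supp}y_n\ne\operatorname{supp}p\},\qquad T=\sup\{n:E_n\text{ occurs}\},$$
with $\sup\emptyset=0$. The vector $v_n=(w_n-z_n)/\lambda_n$ belongs to $(A+B)y_n$, and

$$x_{n+1}-x_n=-\alpha_nF(x_n)-\gamma_n\lambda_nv_n+(1-\alpha_n)(w_n-x_n). \tag{3.1}$$

The following property of $f$ will govern the tail of $T$.

**Definition 3.1.** The contraction $f$ is *neutral* if $\ell_{s,j}(F(x))=0$ whenever $s$ is regular, $j\in S$, $\operatorname{supp}x\subset S\setminus\{j\}$ and $s_ix_i\ge0$ for all $i$.

Put $\sigma=(1+\mu)/2$. We call step $n$ *good* if $\lambda_n\|Aw_n-Ay_n\|\le\sigma\|w_n-y_n\|$, and *bad* otherwise.

**Lemma 3.1.** *The number of bad steps is at most a constant $J$ independent of $b$. If $\Omega(b)=\{p\}$, then $\|z_n-p\|+\|v_n\|\le C\|w_n-p\|$ at every step, and at every good step*
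$$\|z_n-p\|^2\le\|w_n-p\|^2-c\min\{\|w_n-p\|^2,1\}. \tag{3.2}$$

*Proof.* Both rules give $\min\{\bar\lambda,\mu l/L\}\le\lambda_n\le\bar\lambda$. Rule (b) has no bad step. Under rule (a), a bad step gives $\lambda_{n+1}<(\mu/\sigma)\lambda_n$. This bounds their number.

The resolvent is nonexpansive, so $\|y_n-p\|\le(1+\bar\lambda L)\|w_n-p\|$. Moreover, $\|v_n\|\le C\|w_n-y_n\|$ and $z_n=w_n-\lambda_nv_n$. This gives the first estimate. At a good step, the monotonicity of $A+B$ yields Tseng's inequality
$$\begin{aligned}\|z_n-p\|^2&=\|w_n-p\|^2-\|w_n-y_n\|^2+\|z_n-y_n\|^2-2\lambda_n\langle v_n,y_n-p\rangle\\&\le\|w_n-p\|^2-(1-\sigma^2)\|w_n-y_n\|^2.\end{aligned}$$
If $\|v_n\|>\varepsilon_0$, then $\|w_n-y_n\|\ge c$. Otherwise, Lemma 2.4 gives $\|y_n-p\|\le C\|v_n\|$, and so $\|w_n-p\|\le C\|w_n-y_n\|$. This proves (3.2). □

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\Omega(b)=\{p\}$. Then $x_n,w_n,z_n$ have norm at most $CR$. Moreover, with $q=1-c/R^2\ge1/2$,*
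$$\|x_n-p\|+\|v_n\|\le CR\sum_{k\le n}q^{n-k}\alpha_k. \tag{3.3}$$

*Proof.* We have $\|F(p)\|\le CR$ and $\delta_n\le C\alpha_n$. A good step therefore gives
$$\|x_{n+1}-p\|\le(1-(1-\rho)\alpha_n)\|x_n-p\|+CR\alpha_n\le\max\{\|x_n-p\|,\ CR/(1-\rho)\}.$$
A bad step gives $\|x_{n+1}-p\|\le C(\|x_n-p\|+R)$. There are at most $J$ bad steps, so the first assertion follows.

Now (3.2) gives $\|z_n-p\|\le(1-c/R^2)\|w_n-p\|$ at good steps. Since $\inf\gamma_n>0$, we obtain
$$\|x_{n+1}-p\|\le\pi_n\|x_n-p\|+CR\alpha_n,$$
where $\pi_n=q$ at good steps and $\pi_n=C$ at bad steps. Any product of $i$ consecutive factors $\pi_n$ is at most $Cq^i$. Iterating, and using $\|x_1-p\|\le CR\alpha_1$ and $\|v_n\|\le C(\|x_n-p\|+\delta_n)$, we get (3.3). □

**Lemma 3.3.** *Let $s$ be regular, let $u$ satisfy (2.1), and let $j\in S$. Suppose that $x^0_j=0$ and $\operatorname{sign}x^0_i=s_i$ for $i\ne j$. Put $b_0=\Phi x^0+\tau u$. Then $x^0\in\Omega(b_0)$ and $g_{s,j}(b_0)=0$. There are a closed ball $U$ centered at $b_0$ and $\varepsilon_2>0$ such that, for $b\in U$, the solution of (1.1) is unique and*
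$$y_j\ne0\iff g_{s,j}(b)+\ell_{s,j}(v)>0 \tag{3.4}$$
*whenever $v\in(A+B)y$ and $\|v\|\le\varepsilon_2$.*

*Proof.* Since $\Phi^Tu\in\partial\|x^0\|_1$, we have $x^0\in\Omega(b_0)$ and $r(b_0)=\tau u$. Identity (2.2) gives $g_{s,j}(b_0)=0$. For $b$ near $b_0$, we have $|\langle\varphi_i,r(b)\rangle|<\tau$ for $i\notin S$. All solutions are then supported in $S$, so there is only one.

Write $v=Gy-\Phi^Tb+\tau\zeta$ with $\zeta\in\partial\|y\|_1$. By Lemma 2.4, $(y,\zeta)$ tends to $(x^0,\Phi^Tu)$ as $(b,v)\to(b_0,0)$. For small $U$ and $\varepsilon_2$, it follows that $\operatorname{supp}y\subset S$, that $\zeta_i=s_i$ on $S\setminus\{j\}$, and that $s_j\zeta_j>0$. The right side of (2.2) is then $|y_j|$ if $y_j\ne0$, and it is nonpositive if $y_j=0$. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $f$ is not neutral. Then (1.2) holds for all $n$, and $\mathbb ET=\infty$. If also $\alpha_{n+1}/\alpha_n\to1$, then $\mathbb P(T\ge n)\ge c\alpha_n$ for all $n$.*

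*Proof.* We argue in three steps.

**Step 1.** We derive an inequality that holds at late iterations with the correct support.

Since $F$ is continuous and $f$ is not neutral, there are $s,j,x^0$ as in Lemma 3.3 with $\ell_{s,j}(F(x^0))\ne0$. Let $(g,\ell)=\pm(g_{s,j},\ell_{s,j})$, with the sign chosen so that $\chi:=\ell(F(x^0))>0$. Shrink $U$ so that $\ell(F(p))\ge3\chi/4$ for all $b\in U$.

Put $a_k=\ell(x_k-p)$. By Lemma 3.2, there are $q<1$ and $C_0$, both independent of $b\in U$, such that
$$|a_k|+\|x_k-p\|+\|v_k\|\le C_0\sum_{i\le k}q^{k-i}\alpha_i. \tag{3.5}$$
The right side tends to $0$. By (3.1) and $\delta_k=o(\alpha_k)$, there is $n_0$ such that, for all $k\ge n_0$ and $b\in U$,
$$\|v_k\|\le\varepsilon_2,\qquad a_{k+1}-a_k\le-\tfrac\chi2\alpha_k-\gamma_k\lambda_k\ell(v_k).$$

Suppose that $t:=g(b)>0$, that $k\ge n_0$ and that $E_k$ does not occur. Apply (3.4) to $(p,0)$ and to $(y_k,v_k)$. For either choice of the sign above, we get $t+\ell(v_k)\ge0$. Hence
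$$\tfrac\chi2\alpha_k\le a_k-a_{k+1}+\bar\lambda t. \tag{3.6}$$

**Step 2.** We show that a wrong support occurs near each large peak of $\{\alpha_k\}$.

Put $C_1=C_0/(1-\sqrt q)$. Fix $\nu>0$ so small that $qe^{2\nu}\le\sqrt q$ and $(e^{2\nu}-1)C_1\le\chi/4$. Call $m$ a *peak* if
$$\alpha_k\le e^{\nu|k-m|}\alpha_m\quad\text{for all }k\ge1.$$
For a peak $m$, put $\omega_k=e^{-2\nu|k-m|}$ and $\Lambda=\sum_{k\ge1}\omega_k\alpha_k\ge\alpha_m$. We have $\omega_k\le e^{2\nu(k-i)}\omega_i$ for $i\le k$. Thus (3.5) gives
$$\sum_{k\ge1}\omega_k|a_k|\le C_1\Lambda,\qquad|a_k|\le C_1e^{\nu|k-m|}\alpha_m.$$
Let $K$ be a positive integer with $m-K\ge n_0$. Since $|\omega_k-\omega_{k-1}|\le(e^{2\nu}-1)\omega_k$, summation by parts yields
$$\sum_{|k-m|\le K}\omega_k(a_k-a_{k+1})\le\tfrac\chi4\Lambda+e^{-2\nu K}(|a_{m-K}|+|a_{m+K+1}|)\le\tfrac\chi4\Lambda+Ce^{-\nu K}\alpha_m.$$
The terms of $\Lambda$ with $|k-m|>K$ also sum to at most $Ce^{-\nu K}\alpha_m$. These constants do not depend on $K$ or $m$.

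Suppose that $b\in U$, that $t>0$, and that no $E_k$ with $|k-m|\le K$ occurs. Multiplying (3.6) by $\omega_k$ and summing, we obtain
$$\tfrac\chi4\alpha_m\le\tfrac\chi4\Lambda\le(2K+1)\bar\lambda t+C_2e^{-\nu K}\alpha_m,$$
with $C_2$ independent of $K$ and $m$. Fix $K$ so that $C_2e^{-\nu K}\le\chi/8$. Then $t\ge c_1\alpha_m$ for a constant $c_1>0$.

Consequently, some $E_k$ with $|k-m|\le K$ occurs whenever $b\in U$ and $0<g(b)<c_1\alpha_m$. The hyperplane $\{g=0\}$ passes through the center of $U$, and the density of $b$ is bounded below on $U$. For every peak $m\ge n_0+K$, we thus have
$$\mathbb P\Big(\bigcup_{|k-m|\le K}E_k\Big)\ge c\alpha_m. \tag{3.7}$$

**Step 3.** We show that the peaks carry a fixed fraction of $\sum\alpha_k$.

Given $k$, choose $m\ge1$ to maximize $\alpha_me^{-\nu|m-k|}$. The triangle inequality shows that $m$ is a peak, and clearly $\alpha_k\le\alpha_me^{-\nu|m-k|}$. Since all $\alpha_m<1$,
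$$\sum_{k\le n}\alpha_k\le\sum_{m\text{ peak}}\alpha_m\sum_{k\le n}e^{-\nu|m-k|}\le C+C\sum_{\substack{m\text{ peak}\\ n_0+K\le m\le n-K}}\alpha_m.$$
Each $k$ lies in at most $2K+1$ of the windows in (3.7). This proves (1.2). As $T$ is at least the number of events $E_k$ that occur, $\mathbb ET=\infty$.

If $\alpha_{n+1}/\alpha_n\to1$, then every large $m$ is a peak. Taking $m=n+K$ in (3.7) proves the last assertion for large $n$. Decreasing $c$ covers the other $n$. □

We next show that a kernel rules out smooth neutral contractions. The use of the matrix of Lemma 2.3 on odd vectors is adapted from Winter's work on the rigidity of centrally symmetric polytopes [16].

**Theorem 3.2.** *Let $\Phi$ be irredundant with $\ker\Phi\ne\{0\}$. Then no contraction that is differentiable at $0$ is neutral. Hence (1.2) and $\mathbb ET=\infty$ hold for every such contraction and all parameters satisfying Assumption 3.1.*

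*Proof.* Call $i\ne j$ *adjacent* if $[\varphi_i,\varphi_j]$ or $[\varphi_i,-\varphi_j]$ is an edge of $\operatorname{conv}\{\pm\varphi_1,\dots,\pm\varphi_N\}$.

**Step 1.** We construct a symmetric $N\times N$ matrix $W$ such that
$$W\succeq0,\quad W\ne0,\quad WG=0,\quad W_{ij}=0\ \text{ for nonadjacent }i\ne j. \tag{3.8}$$

We regard the polytope as a subset of the range of $\Phi$, which has dimension $d<N$. It has $2N\ge4$ vertices, so $d\ge2$. Index the vertex $\epsilon\varphi_i$ by $(i,\epsilon)$, where $\epsilon=\pm1$, and let $V$ and $\mathcal H$ be as in Lemma 2.3.

The function $V$ is invariant under the exchange $(i,\epsilon)\leftrightarrow(i,-\epsilon)$. Hence $\mathcal H$ preserves the subspaces of even and odd vectors. By homogeneity,
$$\langle\mathcal H\mathbf 1,\mathbf 1\rangle=d(d-1)V(\mathbf 1)>0.$$
The only positive eigenvalue therefore belongs to the even subspace, and $\mathcal H$ is negative semidefinite on the odd subspace. It does not vanish there, because that subspace has dimension $N>d=\dim\ker\mathcal H$.

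For $a\in\mathbb R^N$, let $\tilde a$ be the odd vector with $\tilde a_{(i,\epsilon)}=\epsilon a_i$. Define $W$ by
$$\langle Wa,a'\rangle=-\langle\mathcal H\tilde a,\tilde a'\rangle.$$
Then $W\succeq0$ and $W\ne0$, and Lemma 2.3 gives the required zero entries. If $a=\Phi^Tu$, then replacing $h$ by $h+\tilde a$ translates the set whose volume is $V(h)$. Thus $\mathcal H\tilde a=0$. This gives $W\Phi^T=0$ and proves (3.8).

**Step 2.** Suppose that $f$ is neutral and differentiable at $0$, and put $Q=F'(0)$.

Let $i,j$ be adjacent. A functional exposing the edge shows that $e_i+e_j$ or $e_i-e_j$ is regular. Neutrality at $x=te_i$ says that
$$G_{ii}F_j(te_i)=G_{ji}F_i(te_i)\qquad(t\ge0).$$
Differentiating at $t=0$ gives $Q_{ji}=G_{ji}Q_{ii}/G_{ii}$. This identity is trivial for $j=i$, so it holds whenever $W_{ij}\ne0$. Therefore,
$$\operatorname{tr}(WQ)=\sum_{i,j}W_{ij}Q_{ji}=\sum_i\frac{Q_{ii}}{G_{ii}}(WG)_{ii}=0.$$
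However, $\langle Qa,a\rangle\ge(1-\rho)\|a\|^2$ for all $a$. Expanding $W$ in its eigenvectors gives $\operatorname{tr}(WQ)\ge(1-\rho)\operatorname{tr}W>0$, a contradiction. Theorem 3.1 gives the remaining assertions. □

We turn to sharpness. The weights used for compressed sensing in [9] are
$$\alpha_n=\frac1{n+1},\qquad\beta_n=\gamma_n=\frac n{2(n+1)},\qquad\delta_n=\frac1{(n+1)^2}. \tag{3.9}$$

**Theorem 3.3.** *Let $\Phi$ be generic.*

(1) *If Assumptions 3.1 and 3.2 hold and $\alpha_n=O(n^{-a})$ with $0<a\le1$, then $\mathbb P(T\ge n)\le Cn^{-a}$.*

(2) *For Tseng's method, that is, for $\alpha_n=\beta_n=\theta_n=0$ and $\gamma_n=1$, one has $\mathbb P(T\ge n)\le Ce^{-cn}$.*

(3) *If $f$ is a neutral contraction, (3.9) holds and $\bar\lambda L\le\mu$, then $\mathbb P(T\ge n)\le Cn^{-2}$.*

*Proof.* By Lemmas 2.4(3) and 2.5(1),
$$E_n\ \text{ implies }\ \Delta(b)\le C\|v_n\|. \tag{3.10}$$

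(1) Since $n/k\le n-k+1$ for $1\le k\le n$, estimate (3.3) gives
$$\|x_n-p\|+\|v_n\|\le CR\,n^{-a}\sum_{i\ge0}(i+1)q^i\le CR^5n^{-a}. \tag{3.11}$$
Thus $T\ge n$ implies $\Delta(b)\le CR^5n^{-a}$, and Lemma 2.5(3) applies.

(2) Lemma 3.1 does not involve the weights, so it applies with $w_n=x_n$ and $x_{n+1}=z_n$. It gives $\|x_k-p\|\le C\|x_i-p\|$ for $k\ge i$. The first $n-1$ steps contain a run of at least $(n-1-J)/(J+1)$ good steps.

Suppose that $R^2\le c_0n$, where $c_0$ is a small constant. By (3.2), the first half of the run brings the distance to $p$ below $1$, and the second half brings it below $Ce^{-cn}$. Hence $\|v_k\|\le Ce^{-cn}$ for all $k\ge n$. The assertion follows from (3.10), Lemma 2.5(3) and $\mathbb P(R^2>c_0n)\le Ce^{-cn}$.

(3) Here $\lambda_n\equiv\lambda:=\bar\lambda$, and (3.11) holds with $a=1$.

**Step 1.** We show that, with $\eta_n=2/(\lambda n)$,
$$\|v_n+\eta_nF(p)\|\le CR^{11}n^{-2}. \tag{3.12}$$

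Let $n\ge C_3R^5$, where $C_3$ is a large constant. By Lemma 2.4, $y_n=p(b')$ and $y_{n+1}=p(b'')$ with $\|b'-b''\|\le C/C_3$. Apply Lemma 2.5(2) with $u=r(b')/\tau$. It shows that the columns indexed by $X=\operatorname{supp}y_n\cup\operatorname{supp}y_{n+1}$ are independent.

Let $P_X$ be the coordinate projection onto $X$. Soft thresholding is nondecreasing and $1$-Lipschitz in each coordinate. Hence there is a diagonal matrix $D$ with $0\preceq D\preceq P_X$ such that
$$z_{n+1}-z_n=\big[\lambda G+(I-\lambda G)D(I-\lambda G)\big](w_{n+1}-w_n).$$
The matrix in brackets is positive semidefinite. Its difference from $I$ dominates
$$\lambda G(I-\lambda G)+(I-\lambda G)(I-P_X)(I-\lambda G).$$
Both summands are positive semidefinite, and $\lambda L<1$. A null vector of their sum lies in $\ker\Phi$ and is supported in $X$, so it is zero. There are finitely many sets $X$. Thus $\|z_{n+1}-z_n\|\le q_1\|w_{n+1}-w_n\|$ for a constant $q_1<1$.

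Put $u_n=(w_n+z_n)/2$ and $d_n=\|x_{n+1}-x_n\|$. We have
$$x_{n+2}-x_{n+1}=(1-\alpha_{n+1})(u_{n+1}-u_n)+\alpha_{n+1}(f(x_{n+1})-f(x_n))+(\alpha_{n+1}-\alpha_n)(f(x_n)-u_n).$$
Hence $d_{n+1}\le q_2d_n+CRn^{-2}$, where $q_2=\max\{\rho,(1+q_1)/2\}<1$.

For $n<C_3R^5$, we simply use $d_{n+1}\le CR\le CR^{11}n^{-2}$. It follows that $d_n\le CR^{11}n^{-2}$ for all $n$. Now (3.1) and (3.11) give (3.12).

**Step 2.** Suppose that $\Delta(b)>C_4R^{11}n^{-2}$, where $C_4$ is a large constant. We show that $E_n$ does not occur.

Since $\Delta(b)\le1$, both $\eta_n$ and $\|v_n\|$ are at most $C/\sqrt{C_4}$. The vector $e=v_n+\eta_nF(p)$ has norm at most $C\Delta(b)/C_4$. Also, every $|g_{s,j}(b)|$ is at least $c\Delta(b)$.

Let $s=\operatorname{sign}p$ and $\zeta^*=\Phi^Tr(b)/\tau$. Define $\hat y$, supported in $S$, and $\hat\zeta$ by
$$\hat y_S=p_S+G_{SS}^{-1}(v_n)_S,\qquad\tau\hat\zeta=v_n-G\hat y+\Phi^Tb.$$
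Then $\hat\zeta_S=s_S$ and $\|\hat\zeta-\zeta^*\|\le C\|v_n\|<\varepsilon_1$.

Let $j\in S$. Neutrality at $p-p_je_j$ gives $|\ell_{s,j}(F(p))|\le C|p_j|$. Since $|p_j|=g_{s,j}(b)$,
$$s_j\hat y_j\ge(1-C\eta_n)g_{s,j}(b)-C\|e\|>0.$$

Let $j\notin S$. If $|\zeta_j^*|<1-\varepsilon_1$, then $|\hat\zeta_j|<1$. Otherwise, $s'=s+\operatorname{sign}(\zeta_j^*)e_j$ is regular by Lemma 2.5(2). Identity (2.2) at $(p,\zeta^*)$ gives $g_{s',j}(b)<0$, and neutrality gives $\ell_{s',j}(F(p))=0$. Thus
$$g_{s',j}(b)+\ell_{s',j}(v_n)=g_{s',j}(b)+\ell_{s',j}(e)<0.$$
Identity (2.2) at $(\hat y,\hat\zeta)$ now gives $s'_j\hat\zeta_j<1$. Since also $s'_j\hat\zeta_j>1-2\varepsilon_1>-1$, we again have $|\hat\zeta_j|<1$.

We have shown that $\operatorname{sign}\hat y=s$ and $v_n\in(A+B)\hat y$. Since $v_n\in(A+B)y_n$ as well, monotonicity of $B$ gives $\Phi y_n=\Phi\hat y$. Therefore $\hat\zeta\in\partial\|y_n\|_1$. This forces $\operatorname{supp}y_n\subset S$, and hence $y_n=\hat y$.

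Thus $T\ge n$ implies $\Delta(b)\le C_4R^{11}n^{-2}$. Lemma 2.5(3) finishes the proof. □

**Theorem 3.4.** *Let $\Phi$ be generic, let (3.9) hold, and let $\bar\lambda L\le\mu$. A contraction $f$ gives $\mathbb ET<\infty$ if and only if it is neutral. Otherwise,*
$$c/n\le\mathbb P(T\ge n)\le C/n.$$
*A neutral contraction always exists. If $\Phi$ is also irredundant, one can be chosen differentiable at $0$ if and only if $\Phi$ is injective.*

*Proof.* The first two assertions follow from Theorems 3.1 and 3.3.

Let $\Sigma=\{p(b):b\in\mathbb R^M\}$ and $f_0=I-G/L$. For $x,x'\in\Sigma$, Lemma 2.4(2) gives
$$\|f_0x-f_0x'\|^2\le\|x-x'\|^2-\frac1L\|\Phi(x-x')\|^2\le(1-c)\|x-x'\|^2.$$
By Lemma 2.2, the restriction of $f_0$ to $\Sigma$ extends to a contraction $f$ of $\mathbb R^N$.

Every point $x$ in Definition 3.1 lies in $\Sigma$, because $x=p(\Phi x+\tau u)$ for $u$ as in (2.1). At such a point,
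$$\ell_{s,j}(F(x))=\ell_{s,j}(Gx)/L=s_jx_j/L=0.$$
So $f$ is neutral. If $\Phi$ is injective, $f_0$ is itself a linear neutral contraction. The converse is Theorem 3.2. □

## 4. Examples

**Example 4.1.** Let $f(x)=\rho x$ with $0\le\rho<1$. The two methods compared in [9, Example 4.3] correspond to $\rho=0$ and $\rho=1/2$. Suppose that $\Phi$ is irredundant and that $G_{ij}\ne0$ for some $i\ne j$.

Then $f$ is not neutral. If $\Phi$ has a kernel, this is Theorem 3.2. If $\Phi$ is injective, then $s=e_i+e_j$ is regular and
$$\ell_{s,j}(F(e_i))=(1-\rho)(G_{SS}^{-1})_{ji}\ne0.$$
With the weights (3.9), both methods therefore satisfy $\mathbb P(T\ge n)\ge c/n$ and $\mathbb ET=\infty$. This covers every periodic convolution whose columns are pairwise non-parallel and not all mutually orthogonal.

**Example 4.2.** The heavy tail can also determine the typical identification time. Let $\Phi_0$ be a $2\times3$ matrix whose columns are unit vectors with sum zero. Its polytope is a regular hexagon, so $\Phi_0$ is generic and irredundant. The all-ones matrix satisfies (3.8).

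Let $\Phi$ be block diagonal with $m$ copies of $\Phi_0$, and use the same signal and starting points in each block. Take $f(x)=x/2$, the weights (3.9), $\theta_n=0$ and $\bar\lambda L\le\mu$. The blocks evolve independently. If $T_0$ is the identification time of one block, then
$$\mathbb P(T<n)=(1-\mathbb P(T_0\ge n))^m.$$
By Theorem 3.4, the median of $T$ has exact order $m$ as $m\to\infty$. By Theorem 3.3(2), the median for Tseng's method with the same step is $O(\log m)$.

**Example 4.3.** Without genericity, the tail can be heavier than $1/n$. Let
$$\Phi=\begin{pmatrix}1&1&1&1\\ \sqrt2&0&-\sqrt2&0\\ 0&\sqrt2&0&-\sqrt2\end{pmatrix},\qquad d=(1,-1,1,-1),\qquad a^0=(0,1,2,1).$$
Then $G=4\Pi$, where $\Pi$ is the orthogonal projection onto $d^\perp$. Take $f(x)=x/2$, the weights (3.9), $\theta_n=0$, $\mu=1/2$, $\bar\lambda=1/8$ and $x_0=x_1=a^0+d/2$.

Every $b$ has a unique representation $b=\Phi a+\tau(1,0,0)$ with $a\perp d$. As long as all coordinates of $x_k-\frac12(\Pi x_k-a)$ are positive, this vector is $y_k$, and
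$$x_{k+1}=(1-\tfrac{\alpha_k}2)x_k-\tfrac{\gamma_k}4(\Pi x_k-a).$$
Put $t_k=\prod_{i<k}(1-\alpha_i/2)$. Solving this linear recursion gives
$$y_k=\frac{t_k}2d+\frac{1+c_k}2a^0+\frac{1+c'_k}2(a-a^0). \tag{4.1}$$
Here $c_1=1$, $c_1'=0$, and both sequences obey $c_{k+1}=(1-\alpha_k/2)c_k+\gamma_k(1-c_k)/4$. They stay in $[0,1]$, and $c_k\ge t_k$.

Suppose that $\|a-a^0\|<1/4$ and $-t_n/2<a_1<0$. For $k\le n$, the first coordinate of (4.1) is at least $t_k/2-|a_1|>0$, and the others exceed $1/4$. By induction, (4.1) holds up to $k=n$, so $y_n$ has full support.

On the other hand, $\Omega(b)$ consists of the nonnegative vectors $a+td$, $t\in\mathbb R$. The limit $p$ is its element of least norm, namely $a-a_1d$, and so $p_1=0$. The set of these $b$ has probability at least $ct_n$. Hence
$$\mathbb P(T\ge n)\ge ct_n\ge cn^{-1/2}.$$

## 5. The conclusion

For irredundant sensing matrices with a kernel, the convergence theorems of [9] cannot be strengthened to support identification in finite expected time under Gaussian noise. This holds for all admissible weights and inertia, for both step size rules, and for every data-independent contraction that is differentiable at the origin. For generic matrices and the weights (3.9), the tail then has exact order $1/n$. A neutral contraction with a small step improves it to $O(n^{-2})$. Our construction of such a contraction uses an extension theorem, and we do not know whether one can be evaluated cheaply when $M<N$. The exact tail for nongeneric matrices is also left open.
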